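# Limits of Diagonally Dominant Verification on Wide Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dvijotham et al. [2019] make semidefinite verification of ReLU networks scalable by checking diagonal dominance, layer by layer, in place of semidefiniteness. We determine the cost of this step for networks with independent Gaussian weights, a fixed number $K$ of hidden layers, and width and input dimension $n\to\infty$. All radii are $\ell_\infty$ radii and are given up to factors $n^{o(1)}$. The true robustness radius is $n^{-1/2}$, and the full semidefinite program attains it. With Fast-Lin intermediate bounds, the diagonally dominant relaxation certifies exactly $n^{-9/16}$ for $K=1$, $n^{-13/16}$ for $K=2$, and $n^{-1+2^{-K-1}}$ for $K\ge3$. The last value equals the radius of the linear programming relaxation. For $K\ge2$, computing the intermediate bounds with the relaxation itself gives $n^{-1+2^{-K}}$, and exact intermediate bounds give only $n^{-3/4}$. None of these exponents improves if diagonal dominance is replaced, in the same layerwise formulation, by any weight-independent inner approximation of the semidefinite cone that has a linear or second-order cone description of size $\exp(n^{o(1)})$.

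## 1 INTRODUCTION

An incomplete verifier proves that a network is robust by bounding its output over a set of perturbed inputs. Linear programming (LP) relaxations are cheap, but they treat each neuron separately. Semidefinite programming (SDP) relaxations track correlations between neurons, at a much higher cost [Raghunathan et al., 2018].

The PGD-SDP algorithm of Dvijotham et al. [2019] lies between the two. It splits the Hessian of the Lagrangian across layers, takes Schur complements, and requires the resulting matrices to be diagonally dominant. Its authors give sufficient conditions for exactness, which leave open how well the method does when they fail. Their experiments suggest that depth matters. On one shallow network, PGD-SDP lowers the verified error from 97% (LP) to about 16%. On a deeper network it only moves from 78% to 67%, while the full SDP reaches 20%.

Two repairs are natural: use a better approximation of the semidefinite cone, or supply better bounds on the hidden neurons. We determine how much each can achieve on wide Gaussian networks of fixed depth.

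### 1.1 Related work

The closest average-case result is due to Raghunathan et al. [2018], who separate the LP and SDP values on a random network with one hidden layer. Salman et al. [2019] study the limits of single-neuron relaxations, including experiments on random networks. Zhang [2020] and Azuma et al. [2025] analyze when full SDP relaxations are tight. Dathathri et al. [2020] avoid diagonal dominance by computing eigenvectors, and Maleki et al. [2026] propose sparse second-order cone relaxations. We know of no earlier determination of the radius certified by PGD-SDP. The scale of the true radius is known from work on adversarial examples in random networks [Bartlett et al., 2021, Montanari and Wu, 2023]. We reprove the version that we need.

Diagonal dominance is one of several tractable inner approximations of the semidefinite cone [Ahmadi and Majumdar, 2019, Zheng et al., 2019]. Fawzi [2021] and Song and Parrilo [2021] show that approximations with small lifted descriptions are poor in a typical Gaussian direction. We borrow their hypercontractivity argument. A verifier, however, picks its multipliers after seeing the weights, so we need a bound for all the directions it can pick. We obtain one by concentration and a net, as in Milman's [1971] proof of Dvoretzky's theorem.

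### 1.2 Contributions

All results on verification concern the Gaussian model and the layerwise relaxation of Section 2.

**Sharp exponents at every fixed depth:** We prove matching upper and lower bounds on the certified radius for three ways of computing intermediate bounds (Theorems 1 and 2). With Fast-Lin bounds, the advantage of PGD-SDP over LP disappears from the exponent at three hidden layers.

**Optimality of diagonal dominance:** The same exponents hold for every weight-independent cone between the diagonally dominant and semidefinite cones that is described by $\exp(n^{o(1)})$ semidefinite blocks of order $n^{o(1)}$. The main tool shows that every such cone permits large spurious variances at all neurons of a layer simultaneously (Theorem 4).

**A barrier for large blocks:** For $\beta<1$, allowing these blocks to have order $n^\beta$ does not improve on the exponent $3/4$ once $K\ge 7/(4(1-\beta))$, even with exact intermediate bounds (Theorem 5).

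## 2 PROBLEM FORMULATION AND SETUP

**Notation:** We write $[x]$ for the diagonal matrix formed from $x$, and $x_+=\max(x,0)$. Absolute values are entrywise, as are squares and quotients of vectors. For matrices, $\|\cdot\|$ is the operator norm. A *signed row* of a matrix is a row or its negative. The notation $A\lesssim B$ means $A\le n^{o(1)}B$ with a deterministic $o(1)$. "W.h.p." means with probability tending to one. Positive constants are written $c,C$.

### 2.1 Gaussian networks

Fix $K\ge1$. Let $W_0,\dots,W_K$ be $n\times n$ matrices with independent $N(0,2/n)$ entries, and put
$$y_k=W_{k-1}x_{k-1},\qquad x_k=(y_k)_+\quad(1\le k\le K),\qquad \psi(x_K)=(W_Kx_K)_1 .$$
The input satisfies $\|x_0-\bar x\|_\infty\le\epsilon$, where $\bar x$ is deterministic and $\|\bar x\|_2^2=n$. Hats denote values at $x_0=\bar x$. The *gap* of an upper bound $V$ on $\psi$ is $V-\psi(\hat x_K)$.

**Definition 2.1 (Threshold).** A bound has *threshold* $a^*$ if, at radius $\epsilon=n^{-a}$, its gap tends in probability to $0$ for every $a>a^*$, and to $\infty$ for every $0<a<a^*$.

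The nominal output has constant order. A bound with threshold $a^*$ therefore certifies a constant margin up to radius $n^{-a^*+o(1)}$, and no further. Smaller thresholds are better.

### 2.2 The layerwise relaxation

Give each pre-activation a *valid* interval $[l,u]$, meaning one that contains its range over the input box. Let $\operatorname{sec}$ be the secant of ReLU over $[l,u]$. The Lagrangian of Dvijotham et al. [2019], including their additional linear constraints, is
$$L=\psi(x_K)+\nu_0^T\big(\epsilon^2\mathbf 1-(x_0-\bar x)^2\big)+\sum_{k,i}q_{k,i}(y_{k,i},x_{k,i}),\tag{1}$$
where each neuron has its own term
$$q(y,x)=\lambda x(y-x)+\nu(x-l_+)(u_+-x)+\mu^+(x-y)+\mu^-x+\mu^u(\operatorname{sec}(y)-x).$$
All multipliers except $\lambda$ are nonnegative. In (1), the $x_k$ are free variables and $y_k$ abbreviates $W_{k-1}x_{k-1}$.

Given a cone $\mathcal C$, the multipliers are *feasible* if there are vectors $\delta_k\ge0$ such that $\lambda_K+\nu_K\ge\delta_K$ and
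$$A_k:=[\lambda_k+\nu_k-\delta_k]-W_k^T\left[\frac{\lambda_{k+1}^2}{4\delta_{k+1}}\right]W_k\in\mathcal C,\qquad 0\le k<K.\tag{2}$$
Here $\lambda_0=\delta_0=0$. An entry of $\delta$ may vanish only where $\lambda$ does, and $0/0=0$.

Let $V_{\mathcal C}$ be the infimum, over feasible multipliers, of the maximum of $L$ on the input box and the activation boxes $[l_+,u_+]$. Setting $\lambda=\nu=\delta=0$ gives the triangle LP bound $V_{\rm LP}\ge V_{\mathcal C}$ [Ehlers, 2017]. For a signed row $w$ of $W_k$, we write $V_{\mathcal C}(w)$ and $V_{\rm LP}(w)$ for the bounds on $w^Tx_k$ in the network truncated at layer $k$.

### 2.3 Tests and intermediate bounds

Let DD be the cone of symmetric diagonally dominant matrices with nonnegative diagonal, and let $\mathbb S^n_+$ be the positive semidefinite cone.

**Definition 2.2 (Test).** A *test* is a cone $\mathrm{DD}\subseteq\mathcal C\subseteq\mathbb S_+^n$, chosen before the weights are drawn, of the form
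$$\mathcal C=\pi\big(\mathcal L\cap(\mathbb S_+^r)^N\big),$$
where $\pi$ is a linear map and $\mathcal L$ is a linear subspace. It has *type* $\beta\in[0,1)$ if $r\le n^{\beta+o(1)}$ and $N\le\exp(n^{o(1)})$. A test of type $0$ is *small*.

PGD-SDP optimizes $V_{\rm DD}$, and its rescaled version uses the scaled diagonally dominant cone. Both tests are small. So are the cones of factor width $n^{o(1)}$, and all tests with linear or second-order cone extended formulations of size $\exp(n^{o(1)})$. Requiring $\mathrm{DD}\subseteq\mathcal C$ is harmless, since adding DD costs $n^2$ blocks and can only tighten the bound.

We consider three rules for the intervals.

- **Fast-Lin:** the bounds of Weng et al. [2018], which PGD-SDP uses.
- **Recursive:** the relaxation under study is solved for both endpoints of every neuron, one layer after another.
- **Exact:** an oracle supplies the true ranges.

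## 3 THRESHOLDS FOR VERIFICATION

At every fixed depth, the true maximum has threshold $1/2$. So does (2) with $\mathcal C=\mathbb S^n_+$, and hence so does the full SDP (Appendices A and B.2). Any loss below is thus caused by replacing $\mathbb S_+^n$ with a cheaper cone.

### 3.1 Single hidden layer

With one hidden layer, the three interval rules coincide.

**Theorem 1.** For Gaussian networks with $K=1$, the LP has threshold $3/4$, and $V_{\mathcal C}$ has threshold $9/16$ for every small test $\mathcal C$.

*Proof.* See Appendices B and D. □

**Interpretation of the exponent:** About $ns$ neurons lie within distance $s$ of switching. Ignoring their margins costs $\sqrt n\,s^2$. Controlling the remaining error by diagonal dominance costs $\epsilon^2n/\sqrt s$. The first cost forces $s\le n^{-1/4}$, and the second then forces $\epsilon\le n^{-9/16}$.

### 3.2 Extension to deep networks

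Informally, a small test used recursively is worth one layer of depth over the LP.

**Theorem 2.** For Gaussian networks with fixed $K\ge2$, and every small test $\mathcal C$, the thresholds are as follows.

| Intervals | $V_{\rm LP}$ | $V_{\mathcal C}$, $K=2$ | $V_{\mathcal C}$, $K\ge3$ |
|---|---|---|---|
| Fast-Lin | $1-2^{-K-1}$ | $13/16$ | $1-2^{-K-1}$ |
| Recursive | $1-2^{-K-1}$ | $3/4$ | $1-2^{-K}$ |
| Exact | $3/4$ | $3/4$ | $3/4$ |

*Proof.* See Appendices B and D. □

**Interpretation of the table:** If the intervals of one layer have width $z/\sqrt n$, with $1\le z\le\sqrt n$, the LP gives width about $z^2/\sqrt n$ at the next. A small test can prevent the first of these squarings. It also lets the apparent standard deviation of the activations grow by $n^{1/4}$ per layer. By the second layer this growth has reached $\sqrt n$, which is enough to fill the true intervals, and the squaring resumes.

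## 4 LIMITS OF EFFICIENT TESTS

### 4.1 Spurious moments

To bound $V_{\mathcal C}$ from below, we give each neuron its own distribution. These need not come from a joint distribution. Write $\mathcal C^*$ for the dual cone.

**Lemma 3.** Give each input coordinate a distribution on its interval. Give each neuron a distribution of $(y,x)$ on $\{(y,y_+):l\le y\le u\}$. Suppose that for $0\le k<K$ we have $\mathbb Ey_{k+1}=W_k\mathbb Ex_k$, and that some $\Sigma_k\in\mathcal C^*$ satisfies
$$(\Sigma_k)_{ii}=\operatorname{Var}x_{k,i},\qquad (W_k\Sigma_kW_k^T)_{ii}\ge\operatorname{Var}y_{k+1,i}\quad\text{for all }i.\tag{3}$$
Then $V_{\mathcal C}\ge\psi(\mathbb Ex_K)$. The same conclusion holds for $V_{\rm LP}$ without (3).

*Proof.* See Appendix D.1. □

### 4.2 Which variances a test permits

**Theorem 4.** Let $\mathcal C$ be a test of type $\beta$. Fix $P\subseteq\{1,\dots,n\}$ with $|P|\ge n/5$, and let $W$ be $n\times n$ with independent $N(0,2/n)$ entries. There is a deterministic $T\gtrsim n^{1-\beta/2}$ for which the following holds w.h.p. For every $t\in\mathbb R_+^n$ with $\|t\|_2\le T$, some $\Sigma\in\mathcal C^*$ satisfies
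$$\operatorname{diag}\Sigma=\mathbf 1_P,\qquad \operatorname{diag}(W\Sigma W^T)\ge t .$$
Neither $T$ nor the probability bound depends on $P$.

*Proof.* See Appendix C. □

For a true covariance matrix with this diagonal, the entries of $\operatorname{diag}(W\Sigma W^T)$ have average $O(1)$. A small test lets all of them be $n^{1/2-o(1)}$. It also lets any $m$ of them, chosen after seeing $W$, be $n^{1-o(1)}/\sqrt m$.

### 4.3 Larger semidefinite blocks

**Theorem 5.** Consider Gaussian networks of fixed depth $K$, a test $\mathcal C$ of type $\beta$, and any valid intervals. At radius $\epsilon=n^{-a}$, the gap of $V_{\mathcal C}$ tends to infinity in probability whenever
$$0<a<\min\left\{\frac34,\ \frac5{16}+\frac{K(1-\beta)}4\right\}.$$

*Proof.* See Appendix D.3. □

With exact intervals, this bound is sharp when $\beta=0$ or when the minimum is $3/4$. We do not claim sharpness in the remaining cases.

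## 5 CONCLUSIONS

On wide Gaussian networks of fixed depth, diagonal dominance achieves the best exponent of any small test in the layerwise relaxation. Better intermediate bounds help, but for $K\ge2$ they cannot bring the certified radius closer than a factor $n^{1/4-o(1)}$ to the truth.

The results are asymptotic and do not cover trained networks. They also do not cover branching, additional multi-neuron constraints, or weight-dependent changes of variables. Eigenvalue computations, as used by Dathathri et al. [2020], are one way around the barrier.

# Appendix

## A Properties of Gaussian networks

Given the earlier layers, the entries of $\hat y_k$ are independent $N(0,2\|\hat x_{k-1}\|_2^2/n)$ variables. By induction and the law of large numbers, this variance is $2+o(1)$ w.h.p. Standard Gaussian and Chernoff bounds [Vershynin, 2018] give the following facts w.h.p. We use each a bounded number of times.

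**(G1)** $\|W_k\|\le3$.

**(G2)** The set $P_k=\{i:\hat y_{k,i}\ge1\}$ has at least $n/5$ elements. Also, $\#\{i:|\hat y_{k,i}|\le t\}\lesssim nt$ for all $t\ge1/n$, by a union bound over dyadic $t$.

**(G3)** Let $B$ be an $n\times n$ matrix determined by $W_0,\dots,W_{k-1}$, with $\|B\|=O(1)$. All entries of $W_kB$ are $\lesssim n^{-1/2}$ in absolute value. If also $\|B\|_F\ge c\sqrt n$, every row of $W_kB$ has Euclidean norm $\Omega(1)$.

Indeed, given $B$, the entries are centered Gaussians of variance $O(1/n)$. Each row norm has second moment $2\|B\|_F^2/n$ and is an $O(n^{-1/2})$-Lipschitz function of standard Gaussians.

**(G4)** For deterministic $s\in[n^{-0.9},1]$, the set $I_k(s)=\{i:|\hat y_{k,i}|\le s/2\}$ has $\Theta(ns)$ elements. Since it is independent of $W_k$, every signed row $w$ of $W_k$ satisfies $\sum_{i\in I_k(s)}(w_i)_+\ge c\sqrt n\,s$.

**Back-substitution.** Let $D_j$ be diagonal matrices with entries in $[0,1]$, each determined by $W_0,\dots,W_{j-1}$. For a signed row $w$ of $W_k$, put $g_k=w$ and $g_{j-1}=W_{j-1}^TD_jg_j$. For arbitrary vectors $x_0,\dots,x_k$,
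$$w^Tx_k=g_0^Tx_0+\sum_{j=1}^kg_j^T\xi_j,\qquad \xi_j=x_j-D_jy_j.\tag{4}$$
By (G1) and (G3), there is a deterministic $\gamma\lesssim n^{-1/2}$ with $\|g_j\|_\infty\le\gamma$ for all $j$ and $w$. The *nominal slopes* are $D_j=[\mathbf 1_{\hat y_j>0}]$. For these, $w^T\hat x_k=g_0^T\bar x$.

**Lemma 6.** Let $\epsilon=n^{-a}$ with $0<a<1$. There is a deterministic $\rho$ with $\epsilon\sqrt n\lesssim\rho\le\epsilon\sqrt n$ such that w.h.p., for every $0\le k\le K$ and every signed row $w$ of $W_k$, some admissible input gives $w^Tx_k\ge w^T\hat x_k+\rho$. In particular, every valid interval contains $[\hat y-\rho,\hat y+\rho]$.

*Proof.* Use the nominal slopes. Each $D_j$ retains at least $n/5$ rows, so induction with (G3) shows that every row of $W_kD_k\cdots D_1W_0$ has norm $\Omega(1)$. Hence
$$\|g_0\|_1\ge\|g_0\|_2^2/\gamma\gtrsim\sqrt n .$$

Run the network at $x_0=\bar x+\epsilon\operatorname{sign}(g_0)$, and put $v_j=y_j-\hat y_j$. By (G1), $\|v_j\|_2^2=O(n\epsilon^2)$. For each neuron and any $s>0$,
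$$0\le\xi\le(|v|-|\hat y|)_+\le s\mathbf 1_{|\hat y|<s}+v^2/s .$$
Take $s=\epsilon^{2/3}$. By (G2), the sum in (4) has absolute value $\lesssim\sqrt n\,\epsilon^{4/3}$. This is polynomially smaller than $\epsilon\|g_0\|_1$. □

By (G1), the true gap is $O(\epsilon\sqrt n)$. Together with Lemma 6, this shows that the true threshold is $1/2$.

## B Certificates

This appendix shows that the gap vanishes when $a$ exceeds the claimed thresholds.

### B.1 Linear certificates

Suppose that the intervals of layers $1,\dots,k$ are valid, and that those of layer $j$ depend only on $W_0,\dots,W_{j-1}$. All three rules have this property.

Give a neuron the slope $D=u/(u-l)$ if $l<0<u$, and its true slope otherwise. The linear constraints imply $0\le\xi\le\Delta$. Here $\Delta=-Dl\le u-l$ in the first case, and $\Delta=0$ in the second. Substitution in (4) gives an interval for $w^Tx_k$ of width
$$2\epsilon\|g_0\|_1+\sum_{j=1}^k|g_j|^T\Delta_j.\tag{5}$$
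This is one step of Fast-Lin. The interval contains $w^T\hat x_k$. Its upper endpoint comes from a choice of linear multipliers, so it is at least $V_{\rm LP}(w)$.

Let $R_j$ be the largest interval width in layer $j$. Put $z_j=\max(1,\sqrt nR_j)$ and $Z=\max(1,n\epsilon)$. A neuron with $\Delta>0$ has $|\hat y|\le R_j$, so layer $j$ has $\lesssim\sqrt n\,z_j$ such neurons. The width (5) is therefore
$$\lesssim n^{-1/2}\Big(Z+\sum_{j=1}^kz_j^2\Big).\tag{6}$$

For Fast-Lin or recursive intervals, induction gives $z_k\lesssim Z^{2^{k-1}}$. The final gap is $\lesssim Z^{2^K}/\sqrt n$, which vanishes for $a>1-2^{-K-1}$.

For exact intervals, (G1) gives $z_k=O(Z)$. The final gap is $\lesssim Z^2/\sqrt n$, which vanishes for $a>3/4$.

Both conclusions apply to $V_{\rm LP}$ and to $V_{\mathcal C}$.

### B.2 Quadratic certificates

**Lemma 7.** W.h.p., for every test $\mathcal C$, all valid intervals, every $s\in[1/n,1]$, and every signed row $w$ of $W_k$ with $1\le k\le K$,
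$$V_{\mathcal C}(w)-w^T\hat x_k\lesssim\epsilon\sqrt n+\sqrt n\,s^2+\epsilon^2n^{(k+1)/2}s^{-1/2}.\tag{7}$$

*Proof.* Use the nominal slopes. Start from $o_k=0$, and for $j=k,\dots,1$ define
$$\lambda_j=\frac{\gamma}{\max(s,|\hat y_j|)}+4o_j,\qquad M_{j-1}=W_{j-1}^T[\lambda_j]W_{j-1},\qquad o_{j-1}=|M_{j-1}|\mathbf 1 .$$
Set $\delta_j=\lambda_j/2$ and $\nu_0=o_0$, and set the other $\nu_j$ to zero. Then $A_0=[o_0]-M_0/2$ and $A_j=([\lambda_j]-M_j)/2$ are diagonally dominant, so the multipliers are feasible.

For one neuron, write $d=x-\hat x$ and $v=y-\hat y$. If $\hat y\le0$, then $\xi=x=d$. Otherwise $\xi=x-y=d-v$. In both cases,
$$x(y-x)=-|\hat y|\xi+d(v-d).$$
Give the constraint $\xi\ge0$ the multiplier $(\lambda|\hat y|-g)_+$, and set the other linear multipliers to zero. With $\theta=(g-\lambda|\hat y|)_+$, we get
$$g\xi+q=\theta\xi+\lambda d(v-d).$$
The choice of $\lambda$ ensures $\theta^2/\lambda\le\gamma s\mathbf 1_{|\hat y|<s}$. Now use
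$$\theta\xi\le\frac{2\theta^2}\lambda+\frac{\lambda\xi^2}8,\qquad \xi^2\le2d^2+2v^2,\qquad d(v-d)\le\frac{v^2-d^2}2$$
to obtain
$$g\xi+q\le2\gamma s\mathbf 1_{|\hat y|<s}+\lambda v^2-\lambda d^2/4 .$$

Sum this over the neurons. Since $\lambda_{j+1}^Tv_{j+1}^2=d_j^TM_jd_j\le o_j^Td_j^2$, each positive quadratic term is absorbed by the preceding layer, or by the input term of $L$. By (4) and (G2), on the input box,
$$L-w^T\hat x_k\lesssim\epsilon\sqrt n+\sqrt n\,s^2+\epsilon^2\|o_0\|_1.\tag{8}$$

A dyadic sum using (G2) gives $\sum_i\max(s,|\hat y_{j,i}|)^{-2}\lesssim n/s$. Thus
$$\|\lambda_j\|_2\lesssim s^{-1/2}+\|o_j\|_2,\qquad \|o_{j-1}\|_2\le\sqrt n\,\|M_{j-1}\|_F\le9\sqrt n\,\|\lambda_j\|_2 .$$
It follows that $\|o_0\|_1\le\sqrt n\|o_0\|_2\lesssim n^{(k+1)/2}s^{-1/2}$. □

For $\mathcal C=\mathbb S_+^n$, the same proof works with $o_j=\|M_j\|\mathbf 1$. Then $\|o_0\|_1\lesssim\sqrt n/s$. Taking $s=n^{-1/3}$ makes (8) vanish for all $a>1/2$, as claimed in Section 3.

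### B.3 The remaining thresholds

Take $k=K$ and $s=n^{-1/4-\theta}$ in (7), with $\theta>0$ small. The gap vanishes for $a>5/16+K/4$. This gives $9/16$ for $K=1$ and $13/16$ for $K=2$.

Finally, consider recursive intervals for $V_{\mathcal C}$, with $K\ge2$ and $a>1-2^{-K}\ge3/4$. Apply (7) with $k=1$ and $s=n^{-1/2}$ to get
$$z_2\lesssim n\epsilon+1+\epsilon^2n^{7/4}\lesssim Z .$$
Also $z_1\lesssim Z$. Now (6) gives $z_k\lesssim Z^{2^{k-2}}$ for $k\ge2$. The final gap is $\lesssim Z^{2^{K-1}}/\sqrt n$, which vanishes.

## C Proof of Theorem 4

Put $m=|P|$. Replace $\mathcal C$ by its image under taking the $P\times P$ principal submatrix, and keep only the columns of $W$ in $P$. The new cone lies between DD and $\mathbb S_+^m$ and has a description of the same size. Its dual elements, padded with zeros, belong to the original dual cone.

Define
$$\mathcal K=\{\Sigma\in\mathcal C^*:\operatorname{diag}\Sigma=\mathbf 1\},\qquad h(M)=\max_{\Sigma\in\mathcal K}\langle\Sigma,M\rangle .$$
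The set $\mathcal K$ contains $xx^T$ for all $x\in\{\pm1\}^m$. Its elements have entries in $[-1,1]$, because $\mathrm{DD}\subseteq\mathcal C$. So $\mathcal K$ is compact, and $h$ is $n$-Lipschitz in Frobenius norm. The identity is interior to $\mathcal C$, so conic duality gives
$$h(M)=\inf\{\mathbf 1^Tb:[b]-M\in\mathcal C\}.\tag{9}$$

Suppose that the conclusion fails for some $t$. Separating $\{\operatorname{diag}(W\Sigma W^T):\Sigma\in\mathcal K\}$ from $t+\mathbb R_+^n$ yields a unit vector $\zeta\ge0$ with $h(W^T[\zeta]W)<\zeta^Tt\le\|t\|_2$. It therefore suffices to show that w.h.p.
$$h(W^T[\zeta]W)\gtrsim n^{1-\beta/2}\quad\text{for all unit vectors }\zeta\ge0.\tag{10}$$
With a sufficiently small constant $c_0$, put
$$\Lambda=\log(Nn),\qquad \kappa=\frac{c_0}{\Lambda\sqrt{r+\Lambda}},\qquad\eta=\frac{\kappa}{60\sqrt\Lambda}.$$
Then $\eta\gtrsim n^{-\beta/2}$.

### C.1 A deterministic bound

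This step adapts the method of Fawzi [2021] and Song and Parrilo [2021], starting from the factorization of Gouveia et al. [2013].

Pass to the smallest face of $(\mathbb S_+^r)^N$ that contains its intersection with $\mathcal L$. This face is a product of semidefinite cones of order at most $r$, and $\mathcal L$ meets its relative interior. For $x\in\{\pm1\}^m$, the functional $Y\mapsto x^T\pi(Y)x$ is nonnegative on the intersection. By conic duality, it equals $\sum_{p=1}^N\langle X_p(x),Y_p\rangle$ there, for some $X_p(x)\succeq0$.

Let $x$ be uniform on the cube. Restricting each block to the range of $\mathbb EX_p$ and applying a congruence, we may assume $\mathbb EX_p=I$. Put $B=Nrn^3$ and
$$G=\{x:\operatorname{tr}X_p(x)\le B\text{ for all }p\}.$$
Markov's inequality gives $\Pr(G^c)\le n^{-3}$.

For $M\succeq0$, let $\varphi$ be the Frobenius norm of its off-diagonal part, and set
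$$Q(x)=x^TMx-\operatorname{tr}M,\qquad F_p=\mathbb E[\mathbf 1_GQX_p].$$
We have $\mathbb EQ=0$, $\mathbb EQ^2=2\varphi^2$ and $|Q|\le n\varphi$. Hence $\mathbb E[\mathbf 1_GQ^2]\ge\varphi^2$ and $|\mathbb E[\mathbf 1_GQ]|\le\varphi/n^2$.

Take any $b$ feasible in (9), and put $\tau=\mathbf 1^Tb-\operatorname{tr}M$. There are $Y_p\succeq0$ with
$$\tau-Q(x)=\sum_p\langle X_p(x),Y_p\rangle\quad\text{for all }x\in\{\pm1\}^m .$$
Averaging gives $\tau=\sum_p\operatorname{tr}Y_p$. Multiplying by $\mathbf 1_GQ$ before averaging gives $\varphi^2\le\tau(\max_p\|F_p\|+\varphi/n^2)$. Since $\tau\le\mathbf 1^Tb$, we conclude for $\varphi>0$ that
$$h(M)\ge\frac{\varphi^2}{\max_p\|F_p\|+\varphi/n^2}.\tag{11}$$

For a unit vector $z$, the function $f=\mathbf 1_G\,z^TX_pz$ takes values in $[0,B]$ and has mean at most one. Let $H$ have zero diagonal and off-diagonal entries $\mathbb E[fx_jx_l]$. Then $z^TF_pz=\langle H,M\rangle$, and $H$ does not depend on $M$.

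Bonami's inequality states that $\|g\|_{L^u}\le(u-1)\|g\|_{L^2}$ for $u\ge2$ and every polynomial $g$ of degree two on the cube [O'Donnell, 2014]. Apply it to $g=x^THx$, together with Hölder's inequality:
$$\|H\|_F^2=\mathbb E[fg]\le B^{1/u}(u-1)\sqrt2\,\|H\|_F .$$
Choosing $u=\log B$ gives
$$\|H\|_F\le C\Lambda.\tag{12}$$

### C.2 One direction

Fix a unit vector $\zeta\ge0$ with $\|\zeta\|_\infty\le\eta$, and let $M=W^T[\zeta]W$.

For $j\ne l$, we have $\mathbb EM_{jl}^2=4/n^2$ and $\mathbb EM_{jl}^4\le9(\mathbb EM_{jl}^2)^2$. Thus $\mathbb E\varphi^2\ge1/7$ for large $n$, and $\mathbb E\varphi^4\le9(\mathbb E\varphi^2)^2$. By the Paley–Zygmund inequality, $\varphi\ge1/4$ with probability at least $1/36$.

Let $H$ be as above, with eigenvalues $\alpha_j$. These sum to zero, so $\langle H,M\rangle$ is distributed as
$$\frac2n\sum_{i,j}\zeta_i\alpha_j(\chi_{ij}^2-1),$$
with independent standard Gaussians $\chi_{ij}$. By Bernstein's inequality and (12), its absolute value is at most $C\Lambda(\sqrt u+\eta u)/n$, except with probability $2e^{-u}$.

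For each block, take a $1/4$-net of at most $9^r$ unit vectors $z$. The norm $\|F_p\|$ is at most twice the maximum of $|z^TF_pz|$ over this net. A union bound with $u=3(r+\Lambda)$ shows that, except with probability $O(n^{-3})$,
$$\max_p\|F_p\|\le C\Lambda\sqrt{r+\Lambda}/n .$$
By (11), for large $n$ the set
$$\mathcal A_\zeta=\{W:\|W\|\le3,\ h(W^T[\zeta]W)\ge\kappa n\}$$
has probability at least $1/50$.

### C.3 All directions

A standard Gaussian vector lies at distance more than $u$ from a set $\mathcal A$ with probability at most $e^{-u^2/4}/\Pr(\mathcal A)$ [Maurey, 1991]. So, except with probability $50e^{-25n\Lambda/8}$, some $W'\in\mathcal A_\zeta$ satisfies $\|W-W'\|_F\le5\sqrt\Lambda$. If also $\|W\|\le3$, then
$$|h(W^T[\zeta]W)-h(W'^T[\zeta]W')|\le6n\eta\|W-W'\|_F\le\kappa n/2 .$$

The unit vectors $\zeta\ge0$ with $\|\zeta\|_\infty\le\eta$ have a $1/n$-net of at most $(3n)^n$ such vectors. The failure probability allows a union bound over this net. Moving $\zeta$ by $1/n$ changes $h(W^T[\zeta]W)$ by at most $9$. Hence w.h.p. $h(W^T[\zeta]W)\ge\kappa n/2-9$ for all these $\zeta$.

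Suppose instead that $\zeta_i>\eta$ for some $i$. Let $x$ be the sign vector of the $i$th row $w_i$. W.h.p. all rows satisfy $\|w_i\|_1^2\ge cn$. Since $xx^T\in\mathcal K$,
$$h(W^T[\zeta]W)\ge\zeta_i\|w_i\|_1^2\ge c\eta n .$$
The two cases prove (10). □

## D Lower bounds

### D.1 Proof of Lemma 3

Fix feasible multipliers. Each neuron term $q$ is nonnegative on the support of its distribution. Expanding $\mathbb Eq\ge0$ around the mean gives
$$q(\mathbb Ey,\mathbb Ex)\ge(\lambda+\nu)\operatorname{Var}x-\lambda\operatorname{Cov}(x,y)\ge(\lambda+\nu-\delta)\operatorname{Var}x-\frac{\lambda^2}{4\delta}\operatorname{Var}y .$$
Similarly, the input term at the mean is at least $\sum_i\nu_{0,i}\operatorname{Var}x_{0,i}$. Summing, and using (2) and (3),
$$L(\mathbb Ex_0,\dots,\mathbb Ex_K)\ge\psi(\mathbb Ex_K)+\sum_{k<K}\langle A_k,\Sigma_k\rangle\ge\psi(\mathbb Ex_K).$$
The means lie in the boxes over which $L$ is maximized, which proves the claim. For the LP, all variance terms are absent. □

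### D.2 The error created by one layer

**Lemma 8.** Let $\epsilon=n^{-a}$ with $1/2<a<1$, and let $\mathcal C$ have type $\beta$. Fix $1\le k\le K$ and a deterministic $s\in[n^{-1/2},1]$, and put
$$s_k^*=\Big(\epsilon^2\min\big\{n^{k(1-\beta)/2},\,n^{(3-\beta)/2}\big\}\Big)^{2/5}.$$
W.h.p. the following holds at every radius at least $\epsilon$. If the intervals are valid and those of layer $k$ contain $[\hat y-s,\hat y+s]$, then every signed row $w$ of $W_k$ satisfies
$$V_{\rm LP}(w)-w^T\hat x_k\gtrsim\sqrt n\,s^2,\qquad V_{\mathcal C}(w)-w^T\hat x_k\gtrsim\sqrt n\,\min(s,s_k^*)^2 .$$

*Proof.* Let $P_0=\{1,\dots,n\}$. Each $P_j$ is independent of $W_j$, so Theorem 4 applies to every pair $(P_j,W_j)$. Take $\rho\le1$ from Lemma 6, and define
$$\sigma_0=\epsilon,\qquad\sigma_j=\min\big\{\rho,\ \sigma_{j-1}(T/\sqrt n)^{1/2}\big\}.$$
Then $\sigma_j^2\gtrsim\epsilon^2\min\{n^{j(1-\beta)/2},n\}$.

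Below, $\pm$ denotes a uniformly random sign. Give the input coordinates the distributions $\bar x_i\pm\epsilon$. In layers $1\le j<k$, use $y=\hat y\pm\sigma_j$ on $P_j$, and $y=\hat y$ elsewhere. These values lie in the intervals by Lemma 6. The neurons in $P_j$ remain in the linear region, so all means are nominal and the variances of $x_j$ are $\sigma_j^2\mathbf 1_{P_j}$. Theorem 4 with $t=(\sigma_j/\sigma_{j-1})^2\mathbf 1$, followed by scaling by $\sigma_{j-1}^2$, supplies $\Sigma_{j-1}$ in (3).

In layer $k$, take a deterministic $s'\in[n^{-0.9},s]$. Use $y=\hat y\pm s'$ for those $i\in I_k(s')$ with $w_i>0$, and $y=\hat y$ elsewhere. Each chosen neuron has
$$\mathbb Ex-\hat x=(s'-|\hat y|)/2\ge s'/4 .$$
By (G4), the mean objective increases by at least $c\sqrt n\,s'^2$. Taking $s'=s$ and applying Lemma 3 proves the LP bound.

For $V_{\mathcal C}$, we also need $\Sigma_{k-1}$. Theorem 4, with $t=(s'/\sigma_{k-1})^2\mathbf 1_{I_k(s')}$, supplies it if
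$$s'^2\sqrt{|I_k(s')|}\le T\sigma_{k-1}^2 .$$
This $t$ depends on $W_{k-1}$, which is allowed because Theorem 4 holds for all $t$ simultaneously. Since $|I_k(s')|=O(ns')$, the condition holds for some $s'=n^{-o(1)}\min(s,s_k^*)$. This value exceeds $n^{-0.9}$, because $s_k^*\ge n^{-0.8}$. Lemma 3 completes the proof. □

### D.3 Proofs of Theorems 1, 2 and 5

It remains to show that the gap diverges below each threshold. For $a<1/2$, the true gap already diverges. Otherwise, since Lemma 8 also applies at larger radii, we may assume that $a>1/2$ and that $a$ is as close to the threshold as we wish. Put $Z=n\epsilon$.

**Any valid intervals.** Apply Lemma 8 with $k=K$ and $s=\rho$. If $a<3/4$, then $\rho$ exceeds $n^{-1/4}$ by a power of $n$, so the LP gap diverges. If also $a<5/16+K(1-\beta)/4$, then $s_K^*$ exceeds $n^{-1/4}$ by a power of $n$, so the gap of $V_{\mathcal C}$ diverges.

This proves Theorem 5. With $\beta=0$, it gives the lower bounds in Theorem 1, in the exact row of Theorem 2, and in the recursive entry for $V_{\mathcal C}$ with $K=2$.

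From now on $\beta=0$, so
$$s_2^*=(\epsilon\sqrt n)^{4/5},\qquad s_k^*\ge n^{-1/5}\quad(k\ge3).\tag{13}$$

**Fast-Lin and recursive LP intervals.** Each interval is at least as wide as the one that the LP derives from the earlier intervals. Start from Lemma 6 and iterate the LP bound of Lemma 8. The intervals of layer $k\le K$ then contain $[\hat y-s_k,\hat y+s_k]$, with deterministic
$$s_k=n^{-o(1)}Z^{2^{k-1}}/\sqrt n .$$
In both cases below, all these $s_k$ lie in $[n^{-1/2},1]$, as Lemma 8 requires.

If $a$ is slightly below $1-2^{-K-1}$, then $s_K=n^{-1/4+\theta-o(1)}$ for a small $\theta>0$. The LP gap therefore diverges. For $K\ge3$, (13) gives $s_K\le s_K^*$, so the gap of $V_{\mathcal C}$ diverges too.

If $K=2$ and $a$ is slightly below $13/16$, the exponent of $s_2$ is close to $-1/8$. By (13), $s_2^*=n^{-1/4+\theta}$ for a small $\theta>0$. Again the gap of $V_{\mathcal C}$ diverges.

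**Recursive intervals for $V_{\mathcal C}$, with $K\ge3$.** Take $a$ slightly below $1-2^{-K}$. We claim that the intervals of layer $k$, for $2\le k\le K$, contain $[\hat y-s_k,\hat y+s_k]$ with deterministic
$$s_k=n^{-o(1)}Z^{2^{k-2}}/\sqrt n .$$
For $k=2$, this is Lemma 6 with $s_2=\rho$. By (13), $s_2\le s_2^*$. For $3\le k\le K$, the choice of $a$ gives $s_k\le n^{-1/5}\le s_k^*$. So at each step Lemma 8 gives $s_{k+1}\gtrsim\sqrt n\,s_k^2$, which proves the claim.

One more application shows that the output gap is $\gtrsim Z^{2^{K-1}}/\sqrt n$, which diverges. Together with Appendix B, this proves Theorems 1 and 2. □
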